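# Sharp Approximation Ratios for Orthogonal Greedy Algorithms on Rank-One Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Negahban proposed two greedy algorithms, GECO and Oblivious, for maximizing a strongly concave function over combinations of $r$ atoms. When each new atom must be orthogonal to the earlier ones, both were claimed to be constant-factor approximations on rank-one tensors. We show that neither is. For fixed order $d$ and fixed condition number, we determine their worst-case ratios against the best $r$ mutually orthogonal atoms.

For $d\ge3$ and objectives that are smooth in every direction, both ratios are $\Theta(r^{-(d-2)/(d-1)})$, and least squares is already a worst case. For $d\ge 2$ and objectives that are smooth only along atoms, with condition number above one, the ratios are $\Theta(r^{-(d-1)/d})$ for GECO and $\Theta(1/r)$ for Oblivious. The main construction is a tensor of order $d\ge3$ whose best rank-one approximations form an unextendible product basis.

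## 1 Background and Definitions

The singular value decomposition can be computed greedily: repeatedly take the best rank-one matrix orthogonal to those already taken. We ask how much this rule loses for tensors, and for objectives other than least squares.

**Definition 1.1 (Rank-One Atoms)** *Let $V_1,\dots,V_d$ be finite-dimensional real Euclidean spaces. An atom is a tensor $x_1\otimes\dots\otimes x_d$ with unit factors $x_j\in V_j$. We write $\|T\|$ for the Frobenius norm, and $\|T\|_\sigma$ for the maximum of $\langle T,v\rangle$ over atoms $v$.*

We identify tensors with multilinear forms.

**Definition 1.2 (Objectives)** *An objective is a differentiable, $m$-strongly concave function $f$ on $V_1\otimes\dots\otimes V_d$ with $f(0)=0$. It is $M$-smooth along a unit tensor $y$ if*
$$f(x+\alpha y)\ge f(x)+\alpha\langle\nabla f(x),y\rangle-\tfrac M2\alpha^2\quad\text{for all }x,\alpha.$$
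*It is fully smooth if this holds for every unit $y$, and smooth along atoms if it holds for every atom. Its condition number is $M/m$.*

The *least squares* objective $f(X)=\langle T,X\rangle-\frac12\|X\|^2$ is fully smooth with $m=M=1$.

**Definition 1.3 (Benchmark)** *For a finite set of atoms $L$, let $g(L)$ be the maximum of $f$ on $\mathbf{span}(L)$. Let $\mathrm{OPT}_r$ be the supremum of $g(L)$ over sets of at most $r$ mutually orthogonal atoms.*

For matrices, $\mathrm{OPT}_r$ is the optimum under the constraint of rank at most $r$. For $d\ge3$ it is at most that optimum, so our negative results apply to both benchmarks.

The algorithms of Zhang and Negahban [18], with incoherence parameter zero, start from $L_0=\emptyset$. Given a precision $\beta\in(0,1]$, they add to $L_t$ an atom $v_{t+1}\perp L_t$ such that
$$\langle G_t,v_{t+1}\rangle\ge\beta\mu_t,\qquad \mu_t:=\max_{\text{atoms }v\perp L_t}\langle G_t,v\rangle .$$

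1. GECO takes $G_t=\nabla f(x_t)$, where $x_t$ maximizes $f$ on $\mathbf{span}(L_t)$.
2. Oblivious takes $G_t=\nabla f(0)$, and optimizes the coefficients only at the end.

If no atom is orthogonal to $L_t$, the run stays at $L_t$ and we set $\mu_t=0$. A run is *exact* if $\beta=1$.

The ratios stated in [18] after $r$ steps are $1-e^{-\beta^2m/M}$ for GECO and $\beta^2m/M$ for Oblivious. There, $M$ is a smoothness constant for pairs of points that differ in one atom. If the shared atoms keep their coefficients, as in [5, 8], this is smoothness along atoms. Otherwise it is full smoothness. We treat both readings.

**Definition 1.4 (Unextendible Product Basis [2])** *An unextendible product basis is a set of mutually orthogonal atoms that does not span the tensor space, but to which no further atom is orthogonal.*

On least squares the two algorithms coincide with the greedy orthogonal decomposition studied by Kolda [9]. Kolda [10] showed by an example that the Eckart–Young theorem fails for orthogonal decompositions of tensors. We know of no earlier estimate of how the loss grows with $r$. Fahrbach and Ghadiri [6] proved tight bounds for a different method, the higher-order SVD, and Ribot et al. [13] characterized when successive rank-one deflation is independent of the order of its terms. Zhang [17] later noted that an exchange property of coordinate vectors fails for rank-one matrices, and analyzed an oracle with no orthogonality constraint.

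**Our Contributions:** We prove the following worst-case orders for $g(L_r)/\mathrm{OPT}_r$ as $r\to\infty$. The order $d$ and the bound $\kappa$ on the condition number are fixed, and the dimensions are arbitrary.

| Objectives | GECO | Oblivious |
|---|---|---|
| Fully smooth, $d\ge3$, $\kappa\ge1$ | $r^{-(d-2)/(d-1)}$ | $r^{-(d-2)/(d-1)}$ |
| Smooth along atoms, $d\ge2$, $\kappa>1$ | $r^{-(d-1)/d}$ | $r^{-1}$ |

Our examples defeat every exact run, however ties are broken. Those for GECO defeat it for any number of iterations. Each forces the algorithm to select unextendible product bases, after which most of the objective is out of reach. The difficulty is to make an exact oracle select such a basis while a tensor of nearly maximal Frobenius norm hides behind it.

## 2 A Few Technical Lemmas

Unless stated otherwise, constants $c,C$ and asymptotic notation depend only on $d$. The first lemma is standard; see [12, 16].

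**Lemma 2.1 (Fibers and Flat Tensors)**

1. *Every $T\in(\mathbb R^n)^{\otimes d}$ is a combination of at most $n^{d-1}$ orthogonal atoms. Hence $\|T\|^2\le n^{d-1}\|T\|_\sigma^2$.*
2. *For large $n$, every subspace of dimension at least $n^d/2$ contains some $Y\ne0$ with $\|Y\|^2\ge cn^{d-1}\|Y\|_\sigma^2$.*

**Proof of Lemma 2.1:** For 1, split $T$ into its fibers along the last mode. For 2, let $Y$ be a standard Gaussian vector in the subspace. Take a $1/(2d)$-net of the unit sphere of $\mathbb R^n$ with $e^{O(n)}$ points. Then $\|Y\|_\sigma$ is at most twice the maximum of $|Y|$ over products of net points, and each such value is Gaussian with variance at most one. With probability tending to one, $\|Y\|_\sigma\le C\sqrt n$ and $\|Y\|^2\ge n^d/4$. ■

**Lemma 2.2 (What the Oracle Sees)** *Let $L$ be a set of at most $a$ atoms. Let $U_j$ be the span of their $j$-th factors, and let $P$ be the orthogonal projection onto $U_1\otimes\dots\otimes U_d$.*

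1. *For every tensor $G$,*
$$\|PG\|\le a^{(d-1)/2}\|G\|_\sigma,\qquad \|(I-P)G\|_\sigma\le\sqrt d\,\max_{\text{atoms }v\perp L}\langle G,v\rangle,$$
*where an empty maximum is zero.*
2. *If $L$ contains an unextendible product basis of a subspace $K=K_1\otimes\dots\otimes K_d$, then every atom orthogonal to $L$ is orthogonal to $K$.*

**Proof of Lemma 2.2:** The first inequality follows from Lemma 2.1 and $\|PG\|_\sigma\le\|G\|_\sigma$. For the second, let $p_j$ project onto $U_j$. For an atom $v=\bigotimes_j x_j$,
$$(I-P)v=\sum_{j=1}^d p_1x_1\otimes\dots\otimes p_{j-1}x_{j-1}\otimes(1-p_j)x_j\otimes x_{j+1}\otimes\dots\otimes x_d .$$
Each summand is a multiple of an atom orthogonal to $L$, or zero. The summands are mutually orthogonal, so their norms sum to at most $\sqrt d$.

For 2, project the atom onto $K$. The result has rank at most one and is orthogonal to the basis, so it vanishes. ■

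Next we build a basis with controlled geometry. Let $p\equiv1\pmod{2d}$ be prime, and put $\zeta=e^{2\pi i/p}$ and $h=(p-1)/d$. Let $C_1,\dots,C_d$ be the cosets of the $d$-th powers in $\mathbb F_p^\times$. They satisfy $C_j=-C_j$, so the periods $\eta_j(u)=\sum_{k\in C_j}\zeta^{ku}$ are real. We use four known facts.

- **(N1)** For $u\ne0$, the numbers $\eta_1(u),\dots,\eta_d(u)$ are a permutation of a fixed list with sum $-1$, and $|\eta_j(u)|\le\sqrt p$ [3].
- **(N2)** Take $2\le e\le d$ distinct cosets. The equation $k_1+\dots+k_e=u$, with one variable in each, has $(1+O(p^{-1/2}))h^e/p$ solutions. The only exception is $e=2$, $u=0$, when it has none. For $e=2$ this is the Jacobi sum estimate [3]; for $e\ge3$ it follows from (N1) by Fourier inversion.
- **(N3)** Every square submatrix of $(\zeta^{kt})_{k,t\in\mathbb F_p}$ is nonsingular. This is Chebotarëv's theorem; see [15].
- **(N4)** For primes $p\equiv1\pmod 3$, write $\sum_{x\in\mathbb F_p}\zeta^{x^3}=2\sqrt p\cos\theta_p$. The angles $\theta_p$ are equidistributed in $[0,\pi]$ [7].

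Call $p\equiv 1\pmod{2d}$ *admissible* if $d\ne3$, or if $d=3$ and $\cos\theta_p\le-0.95$. By (N4) and the prime number theorem for progressions, $[X,2X]$ contains an admissible prime for all large $X$.

Fix an admissible $p$ and a negative period $-w$ from the list in (N1). For $d=3$ take the period of the cubes, so that $w\ge\frac{19}{30}\sqrt p$. Put
$$n=h+1,\qquad N=h+w,\qquad \delta=\sqrt{w/N}=O(p^{-1/4}).$$
Let $\omega_j$ be the probability measure on $\{0\}\cup C_j$ with mass $\delta^2$ at $0$ and mass $1/N$ at each point of $C_j$.

We realize the $j$-th copy of $\mathbb R^n$ as the functions $x:\{0\}\cup C_j\to\mathbb C$ with $x(-k)=\overline{x(k)}$. For $t\in\mathbb F_p$, define unit vectors and atoms by
$$a^j_t(k)=\sqrt{\omega_j(k)}\,\zeta^{tk},\qquad b^j_t(k)=h^{-1/2}\zeta^{tk}\,\mathbf 1_{C_j}(k),\qquad v_t=a^1_t\otimes\dots\otimes a^d_t .$$
Parseval's identity and (N1) give, for $t\neq u$,
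$$\sum_{t'}\langle x,b^j_{t'}\rangle^2\le \frac ph\|x\|^2,\qquad |\langle a^j_t,b^j_u\rangle|\le|\langle b^j_t,b^j_u\rangle|=O(p^{-1/2}),\qquad \|a^j_t-b^j_t\|=o(1). \tag{2.1}$$

The next lemma is the $d$-mode form of the quadratic residue construction of DiVincenzo et al. [4]. We claim no novelty for it. Alon and Lovász [1] study bases of this minimal size in general.

**Lemma 2.3 (Cyclotomic Basis)** *For $d\ge2$, the $p$ atoms $v_t$ form an unextendible product basis of $(\mathbb R^n)^{\otimes d}$.*

**Proof of Lemma 2.3:** For $t\ne u$ we have $\langle a^j_t,a^j_u\rangle=(w+\eta_j(t-u))/N$, which vanishes for some $j$ by (N1). Since $p=d(n-1)+1$, an atom orthogonal to every $v_t$ would have a factor orthogonal to $n$ of the vectors $a^j_t$. By (N3), that factor would be zero. Finally, $p<n^d$. ■

We now construct a tensor for which every $v_t$ is a critical point. This is a dual certificate in the spirit of Li et al. [11]. At order three, our basis requires an extra term $W$ that is not small. Put $\lambda_t=(-1)^t$ for $t=0,\dots,p-1$.

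**Lemma 2.4 (Interpolation)** *Let $d\ge3$ and let $p$ be large. There is a real tensor $B$ such that*
$$B(a^1_t,\dots,x_j,\dots,a^d_t)=\lambda_t\langle x_j,a^j_t\rangle\quad\text{for all }t,j,x_j, \tag{2.2}$$
*and*
$$B=\sum_t\lambda_t\,b^1_t\otimes\dots\otimes b^d_t+W+E,\qquad\|E\|_\sigma=o(1).$$
*Here $W=0$ if $d\ge4$. If $d=3$, then $\|W\|_\sigma\le0.92$ and*
$$W(x_1,x_2,x_3)=\rho\sum_{j=1}^3\langle x_j,u_j\rangle\prod_{l\ne j}x_l(0),$$
*where $0<\rho\le0.92$, each $u_j$ is supported on $C_j$, $\sum_j\|u_j\|^2\le1$, and $|\langle u_j,b^j_t\rangle|=O(p^{-1/2}\log p)$ for all $t$.*

**Proof of Lemma 2.4:** *Reduction to marginals.* Fix $\xi\in\mathbb F_p$. Suppose that $\pi$ is a signed measure on $\prod_j(\{0\}\cup C_j)$, supported on $\sum_jk_j=\xi$, whose $j$-th marginal is $\omega_j$ for each $j$. Associate with it the complex form
$$Z_\xi(x_1,\dots,x_d)=\sum_k\pi(k)\prod_j\frac{x_j(k_j)}{\sqrt{\omega_j(k_j)}} .$$
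Substituting $a^l_t$ in every slot $l\ne j$ gives $\zeta^{t\xi}\langle x_j,a^j_t\rangle$. Write $\lambda_t=\sum_\xi\hat\lambda(\xi)\zeta^{t\xi}$. Then $B=\operatorname{Re}\sum_\xi\hat\lambda(\xi)Z_\xi$ satisfies (2.2). Summing a geometric series gives $\hat\lambda(\xi)=2/(p(1+\zeta^{-\xi}))$, so
$$\hat\lambda(0)=1/p,\qquad\sum_\xi|\hat\lambda(\xi)|=O(\log p),\qquad\sum_\xi|\hat\lambda(\xi)|^2=1. \tag{2.3}$$

*Construction of $\pi$.* Let $\Omega$ be the set of points of $\prod_jC_j$ with sum $\xi$. Let $\Omega_j$ be the set of points with sum $\xi$, with $k_j=0$, and with $k_l\in C_l$ for $l\ne j$. Let $\nu$ and $\nu_j$ be the uniform probability measures on these sets. Define $\pi_0$ as follows.

- If $d\ge4$, then $\pi_0=0$.
- If $d=3$ and $\xi\in C_i$, then $\pi_0$ has mass $1/N$ at the point with $k_i=\xi$ and both other coordinates zero.
- If $d=3$ and $\xi=0$, then $\pi_0$ has mass $\delta^2$ at the origin.

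Put $q_j=\delta^2-\pi_0\{k_j=0\}\in[0,\delta^2]$. By (N2), $|\Omega_j|=\Theta(p^{d-2})$, except when $d=3$ and $\xi=0$. In that case $q_j=0$, and we omit the terms $q_j\nu_j$ below.

Let $C'_l=C_l\setminus\{\xi\}$ if $d=3$, and $C'_l=C_l$ otherwise. By (N2), the $l$-th marginal $\nu^l$ of $\nu$ is supported on $C'_l$, where each of its masses is $(1+O(p^{-1/2}))/h$.

Let $\chi_l$ be $\omega_l$ minus the $l$-th marginal of $\pi_0+\sum_jq_j\nu_j$. It vanishes at $0$ by the choice of $q_l$. If $d=3$ and $\xi\in C_l$, it also vanishes at $\xi$, since no point of any $\Omega_j$ has $k_l=\xi$. The $l$-th marginal of each $\nu_j$ gives mass $O(1/p)$ to any point of $C_l$. Therefore $\chi_l$ is supported on $C'_l$, and there
$$\chi_l/\nu^l=1+O(p^{-1/2}).$$
The total mass $\gamma$ of $\chi_l$ does not depend on $l$, and $\gamma=1+O(p^{-1/2})$.

We claim that the coordinates are nearly uncorrelated under $\nu$. Let $\phi\in L^2(\nu^j)$ and $\psi\in L^2(\nu^l)$ have mean zero and norm one, with $j\ne l$. Extend them by zero, and write $\tilde\phi(s)=\sum_u\phi(u)\zeta^{su}$. Then
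$$\mathbb E_\nu\,\phi(k_j)\psi(k_l)=\frac1{p|\Omega|}\sum_{s}\zeta^{-s\xi}\,\tilde\phi(s)\tilde\psi(s)\prod_{i\ne j,l}\eta_i(s).$$
We have $|\Omega|=\Theta(p^{d-1})$ and $\tilde\phi(0)=\sum_u\phi(u)(1-h\nu^j(u))=O(\sqrt p)$, and likewise for $\psi$. So the term $s=0$ is $O(1/p)$. By (N1) and Parseval's identity, the other terms total $O(p^{1-d/2})$. The correlation is thus $O(p^{-1/2})$.

A Neumann series now gives mean-zero functions $\phi_l$ with
$$\phi_l+\sum_{j\ne l}\mathbb E_\nu[\phi_j(k_j)\mid k_l]=\frac{\chi_l}{\nu^l}-\gamma,\qquad\|\phi_l\|_{L^2(\nu^l)}=O(p^{-1/2}).$$
Consequently the following measure has exactly the required marginals:
$$\pi=\pi_0+\sum_jq_j\nu_j+\Big(\gamma+\sum_j\phi_j(k_j)\Big)\nu .$$

*Estimates.* We use Young's inequality in the form
$$\sum_{k_1+\dots+k_e=\xi}\ \prod_i|y_i(k_i)|\le\|y_1\|_1\cdots\|y_{e-2}\|_1\,\|y_{e-1}\|_2\|y_e\|_2 .$$
The form associated with $q_j\nu_j$ has coefficients $O(\delta p^{(3-d)/2})$. Taking $e=d-1$ bounds it by $O(\delta)$ on unit vectors.

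Next define
$$F_\xi(x_1,\dots,x_d)=ph^{-d/2}\sum_{k\in\Omega}\prod_jx_j(k_j).$$
The form associated with $\nu$ is a scalar $1+O(p^{-1/2})$ times $F_\xi$. Taking $e=d$ shows that $F_\xi$ is $O(1)$ on unit vectors. Inserting a factor $\phi_j(k_j)$ gives the bound
$$ph^{-3/2}\|\phi_jx_j\|_1\le ph^{-3/2}\|\phi_j\|_2=O(p^{-1/2}).$$
Hence, uniformly in $\xi$ and on unit vectors,
$$Z_\xi=F_\xi+W_\xi+O(p^{-1/4}),$$
where $W_\xi$ is the form associated with $\pi_0$.

Now sum against $\hat\lambda$. By (2.3) the errors total $o(1)$. Fourier inversion gives $\sum_\xi\hat\lambda(\xi)F_\xi=\sum_t\lambda_t\bigotimes_jb^j_t$. This finishes the case $d\ge4$.

For $d=3$, the term $\hat\lambda(0)W_0$ has norm $1/(p\delta)=o(1)$. For $\xi\in C_j$,
$$W_\xi=\rho\,x_j(\xi)\prod_{l\ne j}x_l(0),\qquad\rho=\sqrt N/w .$$
Admissibility gives $\rho^2\le\frac13(\frac{30}{19})^2+o(1)$, so $\rho\le0.92$. Take $u_j=\overline{\hat\lambda}\,\mathbf 1_{C_j}$; its stated properties follow from (2.3). Finally, Cauchy–Schwarz gives, for unit vectors,
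$$|W(x_1,x_2,x_3)|^2\le\rho^2\sum_j\big(1-x_j(0)^2\big)\prod_{l\ne j}x_l(0)^2\le\rho^2 .$$
■

## 3 Main Theorem: An Unextendible Basis of Maximizers

Let $\mathcal T$ be the span of all tensors obtained from some $v_t$ by replacing one factor with an arbitrary vector. Each $v_t$ contributes dimension at most $d(n-1)+1=p$, so $\dim\mathcal T\le p^2$.

**Theorem 3.1 (Prescribed Best Rank-One Approximations)** *For every $d\ge3$ there is $\varepsilon>0$ such that the following holds for all large admissible $p$. Let $T=B+Y$, where $Y\perp\mathcal T$ and $\|Y\|_\sigma\le\varepsilon$. Then $\|T\|_\sigma=1$, and the atoms with $|\langle T,v\rangle|=1$ are exactly the atoms $\pm v_t$. Moreover, $Y$ can be chosen so that $\|T\|^2\ge cn^{d-1}$.*

By Lemma 2.1, the last bound is within a constant factor of the largest possible.

**Proof:** By (2.2), $\langle T,v_t\rangle=\lambda_t$. We show that every atom $v=\bigotimes_jx_j$ with $|\langle T,v\rangle|\ge1$ equals some $\pm v_t$.

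*Step 1: each factor is near a frame vector.* Put $\alpha_j=\max_t|\langle x_j,b^j_t\rangle|$. We claim that every atom satisfies
$$|\langle B,v\rangle|\le\max\{\alpha_j,\,0.92\}+o(1)\quad\text{for each }j. \tag{3.1}$$
We write the argument for $j=1$. Let $I=\{t:|\langle x_1,b^1_t\rangle|\ge p^{-1/8}\}$. By (2.1), $|I|=O(p^{1/4})$. For each $l$, the Gram matrix of $(b^l_t)_{t\in I}$ is therefore within $o(1)$ of the identity in operator norm. Let $\Pi_l$ project onto the span of these vectors.

Apply Cauchy–Schwarz in modes 2 and 3, separately inside and outside $I$:
$$\sum_t\prod_l|\langle x_l,b^l_t\rangle|\le(1+o(1))\,\alpha_1\|\Pi_2x_2\|\|\Pi_3x_3\|+O(p^{-1/8}).$$
If $d=3$, then $(\Pi_lx_l)(0)=0$ and $\|\Pi_lu_l\|=o(1)$. Replacing $x_l$ by $x_l-\Pi_lx_l$ for $l=2,3$ changes $W$ by $o(1)$. Hence
$$|\langle W,v\rangle|\le0.92\,\|x_2-\Pi_2x_2\|\,\|x_3-\Pi_3x_3\|+o(1).$$
The two products of norms sum to at most one, which proves (3.1). In particular, $\|B\|_\sigma\le1+o(1)$.

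Take $\varepsilon<0.05$, and assume $|\langle T,v\rangle|\ge1$. Then (3.1) forces $\alpha_j\ge1-\varepsilon-o(1)$ for every $j$. After changing signs, each $x_j$ is within $2\sqrt\varepsilon$ of both $b^j_{t_j}$ and $a^j_{t_j}$ for some $t_j$.

*Step 2: the indices agree.* For small $\varepsilon$, Step 1 gives $|B(b^1_{t_1},\dots,b^d_{t_d})|\ge1/2$. Suppose that, say, $t_1\ne t_2$. The form $W$ vanishes at this point, because all its factors vanish at $0$. Consider the sum
$$\sum_t\prod_l|\langle b^l_{t_l},b^l_t\rangle| .$$
The term $t=t_1$ is $O(p^{-1/2})$, by its second factor. In all other terms the first factor is $O(p^{-1/2})$, so they total $O(p^{-1/2})$ by Cauchy–Schwarz and (2.1). This is a contradiction. Hence all $t_j$ equal one index $t$.

*Step 3: local expansion.* Write
$$x_j=\sqrt{1-s_j^2}\,a^j_t+s_jy_j,$$
where $y_j\perp a^j_t$ is a unit vector and $0\le s_j\le2\sqrt\varepsilon$. Let $s=\max_js_j$, and expand $\langle T,v\rangle$ by multilinearity.

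The term with no $y_j$ has absolute value at most $1-s^2/2$. The terms with one $y_j$ vanish, by (2.2) and $Y\perp\mathcal T$.

Next evaluate $B$ with $y_j,y_k$ in two slots and $a^l_t$ in the others. Since $d\ge3$, at least one $a^l_t$ is present. In the main sum of Lemma 2.4, the indices $u\ne t$ contribute $O(p^{-1/2})$ by (2.1). The index $t$ contributes $o(1)$, since $|\langle y_j,b^j_t\rangle|\le\|b^j_t-a^j_t\|$. Each term of $W$ contains $a^l_t(0)=\delta$ or $\langle a^l_t,u_l\rangle$, so it is also $o(1)$. The corresponding value of $T$ is therefore at most $\varepsilon+o(1)$ in absolute value.

Bounding the remaining terms by $\|T\|_\sigma\le2$, we obtain
$$|\langle T,v\rangle|\le1-s^2\Big(\tfrac12-d^2\varepsilon-2^{d+2}\sqrt\varepsilon-o(1)\Big).$$
For small $\varepsilon$ this forces $s=0$, as required.

Finally, $\dim\mathcal T\le p^2\le n^d/2$ for large $p$. Lemma 2.1 gives $Y\perp\mathcal T$ with $\|Y\|_\sigma=\varepsilon$ and $\|Y\|^2\ge cn^{d-1}$. One of $B\pm Y$ has norm at least $\|Y\|$. ■

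## 4 Greedy Algorithms and Approximation Ratios

We first record three estimates. Fix a set of at most $r$ orthogonal atoms. Let $x^*$ maximize $f$ on their span, and put $g^*=f(x^*)$. Strong concavity and orthogonality give
$$\|x^*\|^2\le 2g^*/m,\qquad\langle Y,x^*\rangle\le\sqrt r\,\|Y\|_\sigma\|x^*\|\quad\text{for all }Y. \tag{4.1}$$

For a run of $r$ steps, put $\Gamma=g(L_r)$ and $S=2M\Gamma/\beta^2$. Under smoothness along atoms, step $t+1$ of GECO gains at least $\beta^2\mu_t^2/(2M)$. Thus
$$\sum_{t<r}\mu_t^2\le S. \tag{4.2}$$

GECO also satisfies $\langle G_t,x_t\rangle=0$. If $f$ is smooth along $y$, then
$$\alpha\langle G_0,y\rangle-\tfrac M2\alpha^2\le f(\alpha y)\le f(x_t)+\alpha\langle G_t,y\rangle .$$
Optimizing over $\alpha$ gives
$$\langle G_0-G_t,y\rangle^2\le2M\Gamma\le S\qquad(t\le r). \tag{4.3}$$

We write $P_t$ for the projection of Lemma 2.2 associated with $L_t$.

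### 4.1 Fully Smooth Objectives

**Theorem 4.1 (Sharp Ratio under Full Smoothness)** *Let $d\ge3$.*

1. *For every fully smooth objective, every run of GECO or Oblivious satisfies*
$$g(L_r)\ge c\,\beta^2\frac mM\,r^{-(d-2)/(d-1)}\,\mathrm{OPT}_r .$$
2. *For every large $r$ there is a least squares objective, whose target $T$ is a combination of at most $r$ orthogonal atoms, on which every exact run of either algorithm satisfies*
$$g(L_k)\le C\,r^{-(d-2)/(d-1)}\,\mathrm{OPT}_r\quad\text{for all }k.$$

**Proof of Theorem 4.1:** For 1, note that (4.2) also holds for Oblivious. Indeed, full smoothness gives $\Gamma\ge\sum_{t\le r}\langle G_0,v_t\rangle^2/(2M)$. For both algorithms we have $\|G_0-G_t\|^2\le S$.

For every integer $1\le a\le r$, there is some $t<a$ with $\mu_t^2\le S/a$. Lemma 2.2, applied to $G_t$ and $L_a$, then gives
$$(I-P_a)G_0=Y_a+E_a,\qquad\|Y_a\|_\sigma^2\le dS/a,\qquad\|E_a\|^2\le S .$$
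Applying that lemma again when $2a\le r$,
$$\|(P_{2a}-P_a)G_0\|=\|P_{2a}(Y_a+E_a)\|\le Ca^{(d-2)/2}\sqrt S .$$
Also $\|P_1G_0\|\le\mu_0\le\sqrt S$.

Let $s$ be the largest power of two not exceeding $r^{1/(d-1)}$. Since $d\ge3$, the bounds above form a geometric series, and $\|P_sG_0\|\le Cs^{(d-2)/2}\sqrt S$. By concavity and (4.1),
$$g^*\le\langle G_0,x^*\rangle\le C\Big(s^{(d-2)/2}+\sqrt{r/s}\Big)\sqrt{Sg^*/m}.$$
Squaring proves 1.

For 2, choose an admissible $p=\Theta(r^{1/(d-1)})$ with $n^{d-1}\le r$. Take $T$ from Theorem 3.1 with $\|T\|^2\ge cn^{d-1}$. By Lemma 2.1,
$$\mathrm{OPT}_r=\|T\|^2/2\ge cr .$$
For both algorithms, $G_t$ agrees with $T$ on atoms orthogonal to $L_t$. Any member of the cyclotomic basis not yet selected is feasible, and these are the only feasible maximizers, up to sign. The first $p$ steps therefore select the whole basis, and reach the value $p/2$. No further atom is feasible. ■

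Enlarging the ambient space does not help. By Lemma 2.2, all later atoms would be orthogonal to $T$.

### 4.2 Objectives Smooth Along Atoms

**Theorem 4.2 (Sharp Ratios under Smoothness Along Atoms)** *Let $d\ge2$.*

1. *For every objective that is smooth along atoms, every run satisfies*
$$\text{GECO: }\ g(L_r)\ge c\,\beta^2\frac mM\,r^{-(d-1)/d}\,\mathrm{OPT}_r,\qquad\text{Oblivious: }\ g(L_r)\ge\beta^2\frac m{Mr}\,\mathrm{OPT}_r .$$
2. *Fix $\kappa>1$. For every large $r$ there is such an objective, with $M/m\le\kappa$, on which every exact run of GECO has*
$$g(L_k)\le C_{d,\kappa}\,r^{-(d-1)/d}\,\mathrm{OPT}_r\quad\text{for all }k.$$
*There is another on which every exact run of Oblivious has $g(L_r)\le C_\kappa\,\mathrm{OPT}_r/r$.*

The examples use an objective whose gradient turns toward a hidden tensor $H$ only after some value has been gained.

**Lemma 4.3 (Switching Objective)** *Let $0<\theta\le1$ and $\tau\ge0$. Let $G\ne H$ be tensors, and let $Q$ be self-adjoint with $I\preceq Q\preceq(1+\theta)I$. Put $\Delta=\|G-H\|_\sigma^2/\theta$. Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min\{1,\max\{0,s/\Delta\}\}$, and set*
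$$f_0(X)=\langle G,X\rangle-\tfrac12\langle X,QX\rangle,\qquad f(X)=f_0(X)-\psi\big(\langle G-H,X\rangle-\tau\big).$$

1. *The function $f$ is an objective with $m=1$, and it is $(1+2\theta)$-smooth along atoms.*
2. *We have $f\le f_0$. Their values and gradients agree wherever $\langle G-H,X\rangle\le\tau$.*
3. *If $X\perp H$, then $f(X)\le\tau+\Delta/2$.*
4. *For every $X$, $f(X)\ge\min\{\langle G,X\rangle,\langle H,X\rangle\}-\|X\|^2$.*

**Proof of Lemma 4.3:** The function $\psi$ is convex and nonnegative, vanishes on $(-\infty,0]$, and has a $1/\Delta$-Lipschitz derivative. This gives 1 and 2. The inequalities $s-\Delta/2\le\psi(s)\le\max\{s,0\}$ give 3 and 4. ■

**Proof of Theorem 4.2:** *Guarantees.* For GECO, let $s=\lceil r^{1/d}\rceil$, and choose $t<s$ with $\mu_t^2\le S/s$. By (4.2) and (4.3), $\|G_t\|_\sigma\le2\sqrt S$. Split $G_t$ using $P_t$. Concavity, Lemma 2.2 and (4.1) give
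$$g^*-\Gamma\le\langle G_t,x^*\rangle\le\Big(2s^{(d-1)/2}+\sqrt{dr/s}\Big)\sqrt{2Sg^*/m}.$$
Either $\Gamma\ge g^*/2$, or squaring this inequality gives the claim.

For Oblivious, the first atom alone gives $\Gamma\ge\beta^2\|G_0\|_\sigma^2/(2M)$. On the other hand,
$$g^*\le\langle G_0,x^*\rangle-\tfrac m2\|x^*\|^2\le r\|G_0\|_\sigma^2/(2m).$$

*Common setup for the examples.* Put $\theta=\min\{1,(\kappa-1)/2\}$ and $r_0=\lfloor r/2\rfloor$. From here on, constants may depend on $\kappa$. Each example contains a diagonal tensor $D=\sigma\sum_{i\le r_0}e_i^{\otimes d}$, with $\sigma>0$ independent of $r$. We will arrange that
$$H\perp D,\qquad\|H\|=\|D\|,\qquad\langle G,D+H\rangle\ge\|D\|^2,$$
and that $D+H$ is a combination of at most $r$ orthogonal atoms. Lemma 4.3(4), applied at $(D+H)/4$, then gives
$$\mathrm{OPT}_r\ge\|D\|^2/8\ge cr .$$
By Lemma 4.3(3), it remains to show that every selected atom is orthogonal to $H$, and to bound $\tau+\Delta/2$.

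*GECO, $d\ge3$.* Choose an admissible $p=\Theta(r^{1/d})$. Let each mode be the orthogonal sum $\mathbb R^n\oplus\mathbb R^{r_0}$. Place $B$ on the first summands, and place $D$, with $\sigma=1/2$, on the second. Set $G=B+D$, $Q=I$ and $\tau=p$.

By Lemma 2.1, we can choose $H\in(\mathbb R^n)^{\otimes d}$ orthogonal to $B$ and to every $v_t$, with
$$\|H\|=\|D\|,\qquad\|H\|_\sigma^2=O(r/n^{d-1})=O(r^{1/d}).$$
It is a combination of at most $n^{d-1}\le r/2$ orthogonal atoms, so the common requirements hold.

For an atom $v$ with factors $x_j\oplus y_j$, Theorem 3.1 with $Y=0$ gives
$$|\langle G,v\rangle|\le\prod_j\|x_j\|+\tfrac12\prod_j\|y_j\|\le1 .$$
The value $1$ is attained only at the atoms $\pm v_t$.

Suppose that $k\le p$ of these atoms have been selected. The maximizer $X$ of $f_0$ on their span has $\langle G-H,X\rangle=k\le\tau$. By Lemma 4.3(2), it is also GECO's iterate, and the gradient there is $G-X$. Inductively, the first $p$ steps select the cyclotomic basis. All later atoms are orthogonal to $H$ by Lemma 2.2. Finally, $\tau+\Delta/2=O(r^{1/d})$.

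*GECO, $d=2$.* Lemma 2.3 with $p=5$ gives an unextendible product basis of five $3\times3$ matrices. Let $s=\lceil\sqrt r\rceil$. Place $s$ copies $(u_{i,1},\dots,u_{i,5})$ of this basis in disjoint diagonal blocks. Place $D$ in one further block, with $\sigma=(\theta/8)^5$.

On the span of each copy, let $Q$ be the tridiagonal matrix $J$ with diagonal entries $1+\theta/2$ and adjacent entries $-\theta/4$. On the orthogonal complement of all the copies, let $Q$ be the identity. Write $J_k$ for the leading $k\times k$ submatrix of $J$, and put
$$\gamma_k=\frac{(\theta/4)^k}{\det J_k}\ge(\theta/8)^k>\sigma\qquad(0\le k\le4).$$
Choose $c_1,\dots,c_s\in[1,2]$ so that $c_i\gamma_k\ne c_{i'}\gamma_{k'}$ whenever $i\ne i'$. In block $i$, choose a matrix $H_i$ of Frobenius norm one that is orthogonal to the five atoms. Set
$$G=D+\sum_ic_iu_{i,1},\qquad H=\frac{\|D\|}{\sqrt s}\sum_iH_i,\qquad\tau=4s .$$
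The rank of $D+H$ is at most $r_0+3s\le r$, so the common requirements hold. Also $\|H\|_\sigma^2=O(\sqrt r)$.

Suppose that the selected atoms are the first $k_i$ members of copy $i$, for each $i$. The maximizer $X$ of $f_0$ on their span satisfies
$$\langle G-H,X\rangle\le\sum_ic_i^2\le\tau,$$
so it is GECO's iterate. Solving the tridiagonal systems gives
$$\nabla f(X)=D+\sum_{i:\,k_i<5}c_i\gamma_{k_i}u_{i,k_i+1}.$$
Until all copies are complete, this block diagonal matrix has a simple largest singular value. The corresponding atom is some $u_{i,k_i+1}$, which is feasible and must be selected. After $5s$ steps, all copies are complete. By Lemma 2.2, every later atom is orthogonal to every $H_i$. Here $\tau+\Delta/2=O(\sqrt r)$.

*Oblivious.* Take $\sigma=1$, $Q=I$, $\tau=0$, and
$$G=\sum_{i=1}^r\sigma_ie_i^{\otimes d},\qquad H=\sum_{i=r+1}^{r+r_0}e_i^{\otimes d},\qquad2\ge\sigma_1>\dots>\sigma_r\ge1 .$$
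The common requirements hold, and $\nabla f(0)=G$. Every atom satisfies $\sum_i|\langle e_i^{\otimes d},v\rangle|\le1$. Hence an exact run selects $e_1^{\otimes d},\dots,e_r^{\otimes d}$ in order. These are orthogonal to $H$, and $\Delta/2\le2/\theta$. ■

## 5 Applications

Theorem 4.1 determines the loss of the greedy orthogonal decomposition. At order three, $r$ terms always capture an $\Omega(r^{-1/2})$ fraction of the squared norm captured by the best $r$ orthogonal terms. On some tensors that are exact sums of at most $r$ orthogonal terms, the method terminates having captured only an $O(r^{-1/2})$ fraction.

The examples also locate the gaps in [18].

- Its Orthogonality Condition is asserted for low-rank tensors. A single atom does extend to an orthonormal basis of atoms, but an orthonormal set of atoms need not.
- The proof of its Lemma 4.2 uses a set of atoms orthogonal to $L_t$ that, together with $L_t$, spans the optimum. No such set exists in Theorem 4.1(2).
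- The proof of its Theorem 4.3 assumes that greedy orthogonal selection maximizes the projection of the gradient, which fails for $d\ge3$. It also applies the one-atom smoothness constant to a move along $r$ atoms, which requires full smoothness.

Our examples do not contradict its submodularity ratio bound, which concerns sets assumed to be incoherent.

The orthogonality constraint is what causes GECO's loss. The following standard estimate, in the style of [14], shows this.

**Proposition 5.1 (Removing the Constraint)** *Let $f$ be smooth along atoms. If GECO may choose among all atoms, then $g(L_r)\ge\frac{\beta^2m}{16M}\mathrm{OPT}_r$ for every order $d$.*

**Proof:** Now (4.2) holds with $\mu_t=\|G_t\|_\sigma$. Choose $t<r$ with $\mu_t^2\le S/r$. By (4.1),
$$g^*-\Gamma\le\langle G_t,x^*\rangle\le\sqrt{2Sg^*/m}.$$
Either $\Gamma\ge g^*/2$, or squaring gives the claim. ■

## 6 Discussion

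On rank-one tensors, orthogonal greedy selection can lose a power of $r$, and we have found the exact power for the two classes of objectives in Section 1.

Some cases remain open. For $d\ge3$ our guarantees compare against orthogonal atoms, so the ratios against arbitrary tensors of rank $r$ could be smaller. We have not determined GECO's ratio for fully smooth objectives on matrices, or tracked the dependence on $d$. We have also assumed exact orthogonality. It would be interesting to know whether the least squares failure persists when the oracle permits inner products of size $r^{-C}$ with earlier atoms.
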